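# The Exact Price of Distribution Shift: Minimax Budgeted Routing for LLM-as-a-Judge

Claude

*Autonomous unpublished manuscript*

## Abstract

A router for LLM-as-a-Judge decides which queries receive an expensive reasoning judge, and it must stay within budget when deployment data differ from training data. We determine how much accuracy this costs. Deployment may follow any dependent, nonstationary law within total KL divergence $\Delta$ of $T$ independent draws from a reference model with a nondegenerate dual problem. When only the queries shift, we find the minimax regret up to a factor $1+o(1)$ for every $\Delta=o(T)$ and any number of judges and budgets. With one budget, it is an explicit constant times $(\sqrt{\log T}+\sqrt{2\Delta})^2$ up to a critical radius, possibly infinite, and is affine in $\Delta$ beyond it. One router, PACER, attains this value at all radii without knowing $\Delta$. Earlier guarantees for inaccurate forecasts give $O(\sqrt T+\sqrt{T\Delta})$. When the unobserved labels shift as well, with two judges and divergence $\delta$ per query, the minimax regret per query is asymptotically $(9A\delta^2/16)^{1/3}$ for an explicit constant $A$. In contrast, a fixed router with a worst-case cost constraint loses at least order $\sqrt\delta$ even when no shift occurs.

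## 1 Introduction

Reasoning makes a language model a better judge on some queries and a more expensive judge on nearly all of them. Zhang et al. (2026) measure this trade-off and show that both sides of it change across domains. Their router, RACER, maximizes worst-case accuracy subject to a worst-case cost constraint over a KL ball around the training distribution. Their theory concerns the uniqueness and computation of this router. They also note that a large ball makes it use too little reasoning, and they leave the balance between robustness and adaptivity open. Behind that problem lies a question about all possible routers:

*How much accuracy must be given up to keep a budget under distribution shift?*

Work on online resource allocation gives partial answers. Without shift, regret of order $\log T$ is optimal for smooth models (Lueker, 1998; Bray, 2019). With an inaccurate forecast, regret is at most of order $\sqrt T$ plus the cumulative forecast error (Jiang et al., 2020). A divergence of $\delta$ per query permits an error of order $\sqrt\delta$ per query, so this guarantee has the same order as the loss of a fixed robust router.

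We show that this order can be improved, and we identify the optimal leading constants. Our router, **Price-Adaptive Cost-Efficient Routing (PACER)**, adjusts the price of computation in response to its own spending and learns how strongly to respond.

We make four **contributions**:

- We give the exact asymptotic minimax regret under query shift (Theorem 4.1). Its order is $\log T+\Delta$. The formula has a phase transition, at which the hardest shifts start to combine a gradual drift with a rare burst.
- We show that one deterministic router attains the formula at every radius simultaneously. It needs neither the radius nor the curvature and variance constants in the formula.
- For two judges, we give the exact asymptotic minimax regret when the KL ball covers both queries and labels, as it does in RACER (Theorem 4.3). The loss per query has order $\delta^{2/3}$.
- We show that every fixed router satisfying the population version of RACER's constraint loses at least order $\sqrt\delta$ (Proposition 4.4).

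## 2 Where Does Shift Cost Accuracy?

An example shows the three effects that the theorems quantify. Let the query $z$ be uniform on $[0,1]$. The two judges always disagree, and the reasoning judge is right with probability $(1+z)/2$, so its expected gain is $z$. Reasoning costs one unit, and the budget covers half of the queries. Without shift, the best fixed rule reasons when $z>1/2$.

**Unspent budget.** A shift of divergence $\delta$ can change the demand for reasoning by order $\sqrt\delta$. A fixed router must hold back that much budget, and each unit held back is worth about $1/2$.

**Mistimed spending.** A router that tracks its spending can correct itself. Using the threshold $1/2+x$ for half of the run and $1/2-x$ for the rest spends the whole budget and loses $x^2/2$ per query. Corrections of size $\sqrt\delta$ therefore cost order $\delta$.

**Hidden label changes.** A change in the labels leaves no trace in spending. Reversing the right decision on a band of width $w$ around the threshold takes divergence of order $w^3$ and causes a loss of order $w^2$.

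Section 4 gives the following values for this example, as $\delta\to0$ with $\delta T/\log T\to\infty$.

| Router | Shift | Loss per query, to leading order |
|---|---|---|
| Fixed, with worst-case cost constraint | None | at least $\sqrt{\delta/8}$ |
| Minimax | Queries and labels | $(9\delta/16)^{2/3}$ |
| Minimax | Queries only | $\delta/4$ |

## 3 PACER: Price-Adaptive Cost-Efficient Routing

### 3.1 Notation

A query $z$ is visible to the router. Its outcome $l$, which includes the preference label, is hidden. Both take values in standard Borel spaces. Each mode $a$ in a finite set has a reward $r(z,a,l)\in[0,1]$ and a known cost vector $c(z,a)\in(\{0\}\cup[c_{\min},1])^m$, where $c_{\min}>0$. Costs are measured in excess of the non-reasoning mode $0$, so $c(z,0)=0$.

Let $\rho$ denote the reference law of $(z,l)$, and also its marginal on $z$. Put $r(z,a)=\mathbb E_\rho[r(z,a,l)\mid z]$.

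A *router* $\pi$ chooses $a_t$ from $z_1,\dots,z_t$ and private randomness. For a given $C\in(0,1)^m$, it must satisfy
$$\sum_{t=1}^Tc(z_t,a_t)\le TC$$
on every sample path.

A *deployment law* is any law $Q$ of $(z_t,l_t)_{t\le T}$. Its size is $\Delta(Q)=\mathrm{KL}(Q\,\|\,\rho^{\otimes T})$. Independent sampling from a distribution at divergence $\delta$ from $\rho$ has size $\delta T$. We call $Q$ a *query shift* if, given all queries, the outcomes are independent with laws $\rho(\cdot\mid z_t)$.

The benchmark knows $Q$ and sees all queries in advance. Let $r_t^Q(a)=\mathbb E_Q[r(z_t,a,l_t)\mid z_{1:T}]$, and let $\mathrm{OPT}$ be the largest total of these rewards over fractional assignments within budget. Requiring whole assignments would change it by at most $m$. The regret is
$$\mathrm{Reg}(\pi,Q)=\mathbb E_Q\Big[\mathrm{OPT}-\sum_tr(z_t,a_t,l_t)\Big]=\mathbb E_Q\Big[\mathrm{OPT}-\sum_tr_t^Q(a_t)\Big]\ge0 .$$

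For a price vector $\lambda$, define the dual loss and its mean by
$$d_\lambda(z)=\lambda\cdot C+\max_a\{r(z,a)-\lambda\cdot c(z,a)\},\qquad D(\lambda)=\mathbb E_\rho d_\lambda .$$
Let $a_\lambda(z)$ be the first maximizing mode, and let $\lambda^*$ minimize $D$ over $\lambda\ge0$. By duality, $D(\lambda^*)$ is the best reward per query under $\rho$ at expected cost at most $C$. Set
$$\bar\lambda=1+\max\{1/c_{\min},\,1/\min_iC_i\},\qquad \mathcal B=[0,\bar\lambda]^m-\lambda^* .$$
We write $|\cdot|$ for the Euclidean norm and $n_t=T-t+1$ for the number of queries left.

### 3.2 Proposed Method: PACER

PACER uses the price $\lambda^*+u_t$, where the correction $u_t$ responds to the cumulative overspend $y_{t-1}$. For small deviations, $u_t\approx G_t^{-1}y_{t-1}/n_t$. A small matrix $G_t$ corrects drift quickly but amplifies sampling noise, so PACER learns $G_t$ online. Large deviations always receive a strong response.

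For $T\ge3$, put
$$\varepsilon=(\log T)^{-1/10},\qquad \kappa=2\sqrt m\,\varepsilon^{-3/2},\qquad \mathcal G=\{G=G^\top:\varepsilon I\preceq G\preceq I/\varepsilon\}.$$
Let $h(x)=x/2$ for $0\le x\le\kappa^2$ and $h(x)=\kappa\sqrt x-\kappa^2/2$ for $x>\kappa^2$. The regularizer is
$$R_t(u)=\tfrac12\varepsilon n_t|u|^2+h(n_t\,u^\top G_tu).$$
Its second term is a Huber function of a norm, so $R_t$ is differentiable and $\varepsilon n_t$-strongly convex.

> **Algorithm 1: PACER**
>
> **Input:** horizon $T$, budget $C$, reference price $\lambda^*$, and the functions $r(z,a)$ and $c(z,a)$.
>
> Set $y_0=0$ and $G_1=I$. For $t=1,\dots,T$:
>
> 1. **Set the price.** Compute $u_t=\arg\max_{u\in\mathcal B}\{u\cdot y_{t-1}-R_t(u)\}$.
> 2. **Recommend.** Observe $z_t$ and put $\hat a_t=a_{\lambda^*+u_t}(z_t)$.
> 3. **Route.** Use $\hat a_t$ if the remaining budget allows it. Otherwise override it with mode $0$.
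> 4. **Record.** Put $\xi_t=c(z_t,\hat a_t)-C$ and $y_t=y_{t-1}+\xi_t$.
> 5. **Tune.** Let $x_t=\sqrt{n_t}\,u_t$ if this vector has norm at most $\sqrt m\,\varepsilon^{-3}$, and $x_t=0$ otherwise. With projection in Frobenius norm, set
> $$f_t(G)=\tfrac12x_t^\top Gx_t+\tfrac12\xi_t^\top G^{-1}\xi_t,\qquad G_{t+1}=\mathrm{Proj}_{\mathcal G}\Big(G_t-\frac{\varepsilon^7}{mn_t}\nabla f_t(G_t)\Big).$$

## 4 Theoretical Results

We treat query shift, then joint shift, then fixed routers. The instance $(\rho,r,c,C)$ is fixed in all limits. The proofs are in Appendix A.

### 4.1 Minimax Regret under Query Shift

Let $\xi^*(z)=c(z,a_{\lambda^*}(z))-C$ and $\Sigma=\mathbb E_\rho[\xi^*\xi^{*\top}]$.

**Assumption 1 (Nondegenerate reference).** Every coordinate of $\lambda^*$ is positive, $\Sigma\ne0$, and for some positive definite $H$,
$$D(\lambda^*+u)=D(\lambda^*)+\tfrac12u^\top Hu+o(|u|^2).$$

This is a condition on the reference model at a single price. Deployment laws need no regularity.

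Let $s_1\ge\dots\ge s_m\ge0$ be the eigenvalues of $H^{-1}\Sigma$. Define
$$\Lambda(s)=\frac12\sum_{i=1}^m\frac{s\,s_i}{s-s_i}\quad(s>s_1),\qquad s_*=\sup_{q:\ 0<\mathrm{KL}(q\|\rho)<\infty}\frac{\mathbb E_qd_{\lambda^*}-\min_{\lambda\ge0}\mathbb E_qd_\lambda}{\mathrm{KL}(q\|\rho)} .$$
Thus $s_*$ is the largest excess dual loss of the reference price per unit of divergence. Lemma A.1 shows that $0<s_1\le s_*<\infty$. Finally, put
$$F_T(\Delta)=\inf_{s>s_*}\{s\Delta+\Lambda(s)\log T\}.$$

**Theorem 4.1 (Exact Price of Query Shift).** Suppose Assumption 1 holds, and let $T\to\infty$.

(a) Uniformly over all query shifts $Q$,
$$\mathrm{Reg}(\mathrm{PACER},Q)\le(1+o(1))\,F_T(\Delta(Q)).$$

(b) For every sequence $0\le\Delta_T=o(T)$, with the supremum taken over query shifts,
$$\inf_\pi\ \sup_{\Delta(Q)\le\Delta_T}\mathrm{Reg}(\pi,Q)=(1+o(1))\,F_T(\Delta_T).$$

The routers in (b) may know $\Delta_T$, and PACER does not. So, to leading order, robustness to query shift requires no sacrifice on the reference distribution. The same router is optimal at $\Delta=0$ and at every sublinear radius.

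For one budget, the unconstrained minimizer in $F_T$ is $s=s_1(1+\sqrt{\log T/(2\Delta)})$. Comparing it with $s_*$ gives a closed form.

**Corollary 4.2 (One Budget).** If $m=1$, then $s_1=\Sigma/H$ and
$$F_T(\Delta)=\begin{cases}\dfrac{s_1}{2}\big(\sqrt{\log T}+\sqrt{2\Delta}\big)^2,&\text{if }2\Delta(s_*-s_1)^2\le s_1^2\log T,\\[3mm] s_*\Delta+\dfrac{s_*s_1}{2(s_*-s_1)}\log T,&\text{otherwise.}\end{cases}$$

In the first regime, the lower bound comes from a gradual drift that reinforces chance fluctuations in demand. In the second, the remaining divergence is spent on a rare burst of unusual queries late in the run.

Rare bursts are not needed for the order $\Delta$. It is already forced by laws whose every query distribution lies in a KL ball of radius $\delta=\Delta/T$ (Remark A.6). Under a stationary query shift of any size, PACER's regret per query tends to zero (Remark A.4).

### 4.2 Minimax Regret under Joint Shift

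Now take two modes and one budget, as in RACER. Write $c(z)=c(z,1)$. Let $g(z)$ and $v(z)$ be the conditional mean and variance of $r(z,1,l)-r(z,0,l)$ under $\rho$. The *margin* of a query is $M(z)=g(z)-\lambda^*c(z)$.

**Assumption 2 (Regular margin).** The cost $c(z)$ is positive. Near $0$, the margin has a density $\varphi$ that is continuous at $0$. The conditional law of $(c,v)$ given $M=x$ converges weakly to a law $\nu$ as $x\to0$, and
$$A:=\varphi(0)\,\mathbb E_\nu[v^2]>0 .$$

Define $\mathrm{PACER}_w$ by changing step 2 of Algorithm 1. It recommends reasoning with probability
$$p_t=\mathrm{clip}_{[0,1]}\Big(\frac12+\frac{M(z_t)-u_tc(z_t)}{w\,v(z_t)}\Big).\tag{1}$$
When $v(z_t)=0$, we read (1) as the indicator that the numerator is positive.

**Theorem 4.3 (Exact Price of Joint Shift).** Suppose Assumptions 1 and 2 hold. Let $\delta=\delta_T\to0$ with $T\delta^{2/3}/\log T\to\infty$. Over all deployment laws,
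$$\inf_\pi\ \sup_{\Delta(Q)\le\delta T}\frac{\mathrm{Reg}(\pi,Q)}T=(1+o(1))\Big(\frac{9A\delta^2}{16}\Big)^{1/3}.$$
$\mathrm{PACER}_w$ with $w=(6\delta/A)^{1/3}$ attains this value. Unmodified PACER, which does not know $\delta$, comes within a factor $3^{1/3}+o(1)$ of it.

The optimal router therefore randomizes only on a band of width proportional to $\delta^{1/3}v(z)$. The band is widest where it is least certain which judge will be right.

### 4.3 The Loss of Fixed Routers

A *fixed router* maps each query to a distribution over modes, with mean reward $r_\pi(z)$ and mean cost $c_\pi(z)$.

**Proposition 4.4 (Square-Root Loss).** Suppose Assumption 1 holds. As $\delta\to0$, every fixed router that satisfies $\mathbb E_qc_\pi\le C$ whenever $\mathrm{KL}(q\|\rho)\le\delta$ has
$$D(\lambda^*)-\mathbb E_\rho r_\pi\ge(1-o(1))\sqrt{2\delta}\,\sum_i\lambda_i^*\sqrt{\Sigma_{ii}} .$$

This loss is incurred on the reference distribution itself, whatever objective was used to train the router.

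## 5 Worked Examples

Both regimes of Corollary 4.2 occur. We keep the judges and unit costs of Section 2.

**No transition.** Let $z$ be uniform and $C\in(0,1)$. Then $\lambda^*=1-C$, $H=1$ and $s_1=C(1-C)$. We claim that $s_*=s_1$. By Lemma A.1, it suffices to show that $\mathbb E_\rho\exp((d_{\lambda^*}-d_\lambda)/s_1)\le1$ for all $\lambda\ge0$.

For $\lambda=\lambda^*-s_1b\in[0,\lambda^*]$, integration reduces this to
$$Ce^{-b}+1-C-e^{-bC}\le s_1(b-1+e^{-b}).$$
Both sides vanish at $b=0$, and their derivatives are ordered because $e^{-bC}\le1-C+Ce^{-b}$. The case $\lambda\in[\lambda^*,1]$ follows by exchanging $C$ and $1-C$. For $\lambda>1$ we have $d_\lambda\ge d_1$. Hence the minimax regret is asymptotic to
$$\tfrac12C(1-C)\big(\sqrt{\log T}+\sqrt{2\Delta}\big)^2\qquad\text{for all }\Delta=o(T).$$
For $C=1/2$ we also have $v(1/2)=3/4$ and $A=9/16$, which gives the table in Section 2.

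**A transition.** Let $C=1/2$. Let $z$ have a continuous density on $[0,1]$ that is symmetric about $1/2$, at least $1/2$ everywhere, and at least $4$ at $z=1/2$. Then $s_1\le1/16$. For $q$ uniform on $[0,1/4]$, the numerator in the definition of $s_*$ is $5/32$ and the denominator is at most $\log8$. Thus $s_*>0.075>s_1$, and the transition occurs at a radius of order $\log T$.

## 6 Related Work

**LLM Routing.** The accuracy objective, cost constraint and KL model come from Zhang et al. (2026). Markovic-Voronov et al. (2026) study robust routing of batches. Budget pacing is used for LLM routing by Taberner-Miller (2026), Qin et al. (2026), and Lee and Wong (2026). The last of these bounds regret under drift against a benchmark that spends at a constant rate. Our benchmark may move budget freely across time.

**Online Resource Allocation.** Logarithmic and nearly logarithmic regret for i.i.d. arrivals is due to Lueker (1998), Bray (2019), and Li and Ye (2022), among others. For the uniform example with $C=1/2$ and $\Delta=0$, our constant $1/8$ agrees with Bray's upper bound.

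The closest result under shift is the $O(\max\{\sqrt T,W_T\})$ bound of Jiang et al. (2020), where $W_T$ is the cumulative Wasserstein error of a forecast. Balseiro et al. (2023) give related bounds in total variation. Over a KL ball these yield $O(\sqrt T+\sqrt{T\Delta})$. They need no curvature and also cover shifts of infinite KL divergence. Under Assumption 1, Theorem 4.1 improves this to $\Theta(\log T+\Delta)$ with the optimal constant.

**Robust Control and Learning.** The link between relative-entropy uncertainty and exponential cost is classical (Jacobson, 1973; Petersen et al., 2000). The pole of $\Lambda$ is the analogue of breakdown in linear-quadratic risk-sensitive control. Worst-case regret under shift is studied by Agarwal and Zhang (2022) in learning and by Fiechtner and Blanchet (2026) in control. The number $1/s_*$ is the best constant in the central condition of van Erven et al. (2015), applied to the dual loss. Proposition 4.4 rests on the small-radius expansion of Lam (2016).

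The exponent $2/3$ matches the comparison inequality for plug-in classifiers of Audibert and Tsybakov (2007), and linear randomization appears in minimax-regret treatment choice (Manski, 2007). Our proofs also use the standard analysis of regularized leaders, learned regularizers (Duchi et al., 2011), and martingale dual bounds in the style of Brown et al. (2010).

## 7 Conclusion and Limitation

Over long runs, a KL shift of small size $\delta$ per query costs an optimal router order $\delta$ if it affects only queries, and order $\delta^{2/3}$ if it also affects hidden labels. We have determined both constants. The larger $\sqrt\delta$ loss of a fixed robust router can be avoided by responding to spending.

The results are asymptotic. The $o(1)$ terms may decay slowly, and we have not tested PACER empirically. We assume that the reference rewards and price are known and that costs are known before each call. Assumption 1 excludes slack budgets and finitely supported references, so $\rho$ should be a population or fitted model, not a raw empirical distribution. The exact minimax value at a fixed $\delta>0$ remains open.

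# Appendix

## A Theoretical Analysis

Section A.1 collects the tools. Sections A.2–A.4 prove Theorem 4.1, Section A.5 proves Theorem 4.3, and Section A.6 proves Proposition 4.4.

Write $L=\log T$. The letter $K$ denotes a constant that may change from line to line. It may depend on the instance and on parameters declared fixed, but not on $T$, $Q$ or the router.

### A.1 Preliminaries

We use three standard facts about a bounded function $X$. They are the Gibbs variational formula, Pinsker's inequality, and the expansion of a small tilt:
$$s\log\mathbb E_\rho e^{X/s}=\max_q\{\mathbb E_qX-s\,\mathrm{KL}(q\|\rho)\}\qquad(s>0),\tag{2}$$
$$|\mathbb E_qX-\mathbb E_\rho X|\le\|X\|_\infty\sqrt{2\,\mathrm{KL}(q\|\rho)},\tag{3}$$
$$\mathrm{KL}((1+X)\rho\,\|\,\rho)=\big(\tfrac12+O(\|X\|_\infty)\big)\mathbb E_\rho X^2\qquad(\mathbb E_\rho X=0,\ \|X\|_\infty\le\tfrac12).\tag{4}$$

Let $q_t$ be the conditional law of $z_t$ given the earlier queries, and let $k_t=\mathrm{KL}(q_t\|\rho)$. By the chain rule, $\sum_t\mathbb Ek_t\le\Delta(Q)$, with equality for query shifts.

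Since $d_\lambda\ge\lambda\cdot C$ and $d_0\le1$, any average of dual losses attains its minimum over $\lambda\ge0$ in $\lambda^*+\mathcal B$. For a query shift, linear programming duality therefore gives
$$\mathrm{OPT}=\min_{u\in\mathcal B}\sum_td_{\lambda^*+u}(z_t).\tag{5}$$

Define
$$X_u=d_{\lambda^*}-d_{\lambda^*+u},\qquad b_u=u\cdot\xi^*-X_u,\qquad \psi_s(u)=-s\log\mathbb E_\rho e^{X_u/s},\qquad H_s=H-\Sigma/s .$$
The map $\lambda\mapsto d_\lambda(z)$ is convex and $\sqrt m$-Lipschitz, with subgradient $-\xi^*(z)$ at $\lambda^*$. So $b_u$ is convex in $u$, and $0\le b_u\le2\sqrt m|u|$. Assumption 1, convexity and the compactness of $\mathcal B$ give a constant $\mu>0$ with
$$D(\lambda^*+u)-D(\lambda^*)\ge\mu|u|^2\qquad(u\in\mathcal B).\tag{6}$$
For $s>s_1$, the matrix $H_s$ is positive definite and $\Lambda(s)=\frac12\operatorname{tr}(H_s^{-1}\Sigma)$.

**Lemma A.1 (The dual loss).**

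1. $\mathbb E_\rho\xi^*=0$. For almost every $z$, all maximizing modes at $\lambda^*$ have the same cost, and $a_\lambda(z)$ has this cost for $\lambda$ near $\lambda^*$.
2. For each $s>0$, $\psi_s(u)=\frac12u^\top H_su+o(|u|^2)$.
3. $\psi_s\ge0$ on $\mathcal B$ if and only if $s\ge s_*$. Moreover, $0<s_1\le s_*<\infty$.
4. For each $s>s_*$, there is $\beta>0$ with $\psi_s(u)\ge\beta|u|^2$ on $\mathcal B$.

*Proof.* (1) The right and left partial derivatives of $d_\lambda(z)$ at $\lambda^*$ are $C_i$ minus the smallest and the largest $i$-th cost among maximizing modes. By dominated convergence and Assumption 1, both have mean zero. They are ordered, so they agree almost surely. Since there are finitely many modes, a maximizer at a nearby price is also a maximizer at $\lambda^*$.

(2) By part 1, $\mathbb E_\rho b_u=-\mathbb E_\rho X_u=\frac12u^\top Hu+o(|u|^2)$. Hence $\mathbb E_\rho b_u^2=O(|u|^3)$ and $\mathbb E_\rho X_u^2=u^\top\Sigma u+o(|u|^2)$. Expanding the exponential and the logarithm gives the claim.

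(3) The equivalence follows from (2), the definition of $s_*$, and $\mathbb E_\rho X_u\le0$. Hoeffding's lemma and (6) give
$$\psi_s(u)\ge\big(\mu-m/(2s)\big)|u|^2,$$
so $s_*<\infty$. If $s>s_*$, then $\psi_s\ge0$, and part 2 gives $H_s\succeq0$ because $0$ is interior to $\mathcal B$. Thus $s\ge s_1$. Finally, $s_1>0$ because $\Sigma\neq0$.

(4) By (2), $\psi_s(u)$ is concave in $s$. Interpolate between $\psi_{s_*}\ge0$ and $\psi_{s'}(u)\ge\mu|u|^2/2$, where $s'=\max\{s,m/\mu\}$. ∎

**Lemma A.2 (Empirical fluctuations).** Let $Y_1,\dots,Y_n$ be i.i.d. random $\sqrt m$-Lipschitz functions on $\mathbb R^m$ that vanish at $0$. Put $Z(u)=\sum_t(Y_t(u)-\mathbb EY_t(u))$. For every $\beta>0$,
$$\mathbb E\sup_u\{Z(u)-\beta n|u|^2\}\le K/\beta,$$
where $K$ depends only on $m$.

*Proof.* By Hoeffding's inequality, $Z(u)-Z(u')$ is sub-Gaussian with scale $K\sqrt n\,|u-u'|$. For a process with such increments and $Z(0)=0$, the chaining bound (van der Vaart and Wellner, 1996, Corollary 2.2.5) gives $\mathbb E\sup_{|u|\le\eta}|Z(u)|^4\le Kn^2\eta^4$.

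Let $\eta_j=2^j/(\beta\sqrt n)$ and $Z_j=\sup_{|u|\le\eta_j}|Z(u)|$. The ball $|u|\le\eta_0$ contributes at most $\mathbb EZ_0\le K/\beta$. The shell $\eta_{j-1}<|u|\le\eta_j$ contributes at most
$$\mathbb E(Z_j-4^{j-1}/\beta)_+\le(\beta/4^{j-1})^3\,\mathbb EZ_j^4\le K4^{-j}/\beta .$$
Summing over $j\ge1$ completes the proof. ∎

### A.2 A Pathwise Pacing Inequality

Define
$$W=\max_{u\in\mathcal B}u\cdot y_T-\sum_tu_t\cdot\xi_t .$$

**Lemma A.3.** For any $\xi_1,\dots,\xi_T\in[-1,1]^m$ and every $G\in\mathcal G$, the updates of Algorithm 1 satisfy
$$W\le\sum_t\Big(3\varepsilon|u_t|^2+\frac{f_t(G)}{n_t}\Big)+K\varepsilon^{-9}.$$

*Proof.* Let $U_t(y)=\max_{u\in\mathcal B}\{u\cdot y-R_t(u)\}$ and $\|u\|_t^2=n_tu^\top G_tu$.

**Step 1.** We first analyze the tuning step. The function $f_t$ is convex on $\mathcal G$, and its gradient has Frobenius norm at most $m\varepsilon^{-6}$. Hence
$$\|G_{t+1}-G_t\|_F\le\varepsilon/n_t .\tag{7}$$
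Projected online gradient descent with step $\gamma$ has regret at most $\|G_1-G\|_F^2/(2\gamma)$ plus $\gamma/2$ times the sum of the squared gradient norms (Zinkevich, 2003). Apply this to the losses $f_t/n_t$ with $\gamma=\varepsilon^7/m$. Since $\sum_tn_t^{-2}\le2$,
$$\sum_t\frac{f_t(G_t)-f_t(G)}{n_t}\le K\varepsilon^{-9}.\tag{8}$$

**Step 2.** We next bound the effect of one query. Let $u'$ attain $U_t(y_t)$. The first-order optimality of $u_t$ gives
$$U_t(y_t)-U_t(y_{t-1})-u_t\cdot\xi_t\le(u'-u_t)\cdot\xi_t-B_t,$$
where $B_t=R_t(u')-R_t(u_t)-\nabla R_t(u_t)\cdot(u'-u_t)$. By strong convexity, the right side is at most $m/(2\varepsilon n_t)$, and $|u'-u_t|\le\sqrt m/(\varepsilon n_t)$. The latter implies $\|u'-u_t\|_t\le\kappa/2$.

If $\|u_t\|_t\le\kappa/2$, both points lie in the quadratic region of $R_t$. Then $B_t\ge\frac12\|u'-u_t\|_t^2$, and the right side is at most $\xi_t^\top G_t^{-1}\xi_t/(2n_t)$. If $\|u_t\|_t>\kappa/2$, then $\varepsilon|u_t|^2\ge m/(\varepsilon n_t)$. In both cases,
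$$U_t(y_t)\le U_t(y_{t-1})+u_t\cdot\xi_t+\varepsilon|u_t|^2+\frac{\xi_t^\top G_t^{-1}\xi_t}{2n_t}.\tag{9}$$

**Step 3.** We now bound the change of regularizer. For $t\ge2$,
$$U_t(y_{t-1})-U_{t-1}(y_{t-1})\le R_{t-1}(u_t)-R_t(u_t).$$
The function $h$ is concave, with $h'(x)=\min\{1/2,\kappa/(2\sqrt x)\}$. By (7), replacing $G_{t-1}$ with $G_t$ changes $R_{t-1}(u_t)$ by at most $\varepsilon|u_t|^2/2$. Concavity then gives
$$R_{t-1}(u_t)-R_t(u_t)\le\varepsilon|u_t|^2+\min\Big\{\frac{u_t^\top G_tu_t}2,\ \frac{\sqrt m\,\varepsilon^{-2}|u_t|}{\sqrt{n_t}}\Big\}.$$
If $\sqrt{n_t}|u_t|\le\sqrt m\,\varepsilon^{-3}$, the first entry of the minimum equals $x_t^\top G_tx_t/(2n_t)$. Otherwise the second entry is at most $\varepsilon|u_t|^2$. Therefore
$$U_t(y_{t-1})\le U_{t-1}(y_{t-1})+2\varepsilon|u_t|^2+\frac{x_t^\top G_tx_t}{2n_t}.\tag{10}$$

Finally, $U_1(0)=0$ and $\max_{u\in\mathcal B}u\cdot y_T\le U_T(y_T)+K/\varepsilon$. Sum (9) and (10) over $t$ and apply (8). ∎

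We also need to count overrides. An override caused by budget $i$ has a recommended $i$-th cost of at least $c_{\min}$. At that time, the recommended spending including the current query exceeds $TC_i$. So budget $i$ causes at most $1+(y_{T,i})_+/c_{\min}$ overrides. Each loses at most one unit of reward, and the total loss is at most
$$m+\bar\lambda\sum_i(y_{T,i})_+=m+\lambda^*\cdot y_T+\max_{u\in\mathcal B}u\cdot y_T .\tag{11}$$

### A.3 Proof of the Upper Bound (Theorem 4.1(a))

**Step 1.** We decompose the regret. The recommendation satisfies $r(z_t,\hat a_t)=d_{\lambda^*+u_t}(z_t)+(\lambda^*+u_t)\cdot\xi_t$. With (11), this gives
$$\sum_tr(z_t,a_t)\ge\sum_td_{\lambda^*+u_t}(z_t)-W-m .\tag{12}$$
Since $\mathrm{OPT}\le\sum_td_{\lambda^*}(z_t)$, Lemma A.3 yields, for any fixed $G\in\mathcal G$,
$$\mathrm{Reg}\le\sum_t\mathbb E\,\Theta_t+KL^{9/10},\qquad\Theta_t:=X_{u_t}(z_t)+3\varepsilon|u_t|^2+\frac{f_t(G)}{n_t}.\tag{13}$$

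**Step 2.** We choose the comparison matrix. Fix $s>s_*$ and $\alpha\in(0,1)$, and take $G=(1-\alpha)H_s$. Write $\xi^u(z)=c(z,a_{\lambda^*+u}(z))-C$. By Lemma A.1, there are $\beta,\eta>0$ such that
$$\psi_s(u)\ge\beta|u|^2+\tfrac12u^\top Gu\,\mathbf 1\{|u|\le\eta\}\qquad(u\in\mathcal B),$$
$$\tfrac12\mathbb E_\rho[\xi^{u\top}G^{-1}\xi^u]\le\Lambda_\alpha:=\frac{\Lambda(s)}{1-\alpha}+\alpha\qquad(|u|\le\eta).$$
For large $T$, we have $G\in\mathcal G$ and $3\varepsilon\le\beta/2$.

**Step 3.** We bound one term of (13). Condition on the earlier queries, which determine $u_t$. By (2),
$$\mathbb E_{q_t}X_{u_t}\le sk_t-\psi_s(u_t).$$
Suppose that $n_t\ge K_1\varepsilon^{-6}$, where $K_1$ is a sufficiently large constant.

If $|u_t|>\eta$, then $x_t=0$ and $f_t(G)/n_t\le\beta\eta^2/2$. Hence $\mathbb E_{q_t}\Theta_t\le sk_t$.

If $|u_t|\le\eta$, then $\psi_s(u_t)\ge3\varepsilon|u_t|^2+x_t^\top Gx_t/(2n_t)$. Applying (3) to the remaining term gives
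$$\mathbb E_{q_t}\Theta_t\le sk_t+\frac{\Lambda_\alpha+K\sqrt{k_t}}{n_t}\le(s+\alpha)k_t+\frac{\Lambda_\alpha}{n_t}+\frac K{n_t^2}.$$

There are $O(L^{3/5})$ other times, and $\Theta_t\le K$ at each of them. Therefore, for all large $T$ and all query shifts,
$$\mathrm{Reg}\le(s+\alpha)\Delta(Q)+\Lambda_\alpha L+KL^{9/10}.$$
As $\alpha$ is arbitrary, each fixed $s>s_*$ satisfies
$$\mathrm{Reg}\le(1+o(1))\big(s\Delta(Q)+\Lambda(s)L\big)\quad\text{uniformly in }Q.\tag{14}$$

**Step 4.** It remains to take the infimum over $s$. The function $\Lambda$ decreases to $\Lambda(\infty)=\frac12\sum_is_i>0$. Given $\alpha>0$, consider the grid $s_*(1+\alpha)^j$, $j\ge1$, stopped at the first point where $\Lambda\le(1+\alpha)\Lambda(\infty)$. Every $s>s_*$ has a grid point $s'$ with $s'\le(1+\alpha)s$ and $\Lambda(s')\le(1+\alpha)\Lambda(s)$. Applying (14) on this finite grid and letting $\alpha\to0$ proves the claim. ∎

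**Remark A.4.** Suppose the queries are i.i.d. from any law $q$, with no label shift. Then $\mathbb E\,\mathrm{OPT}\le T\min_{\lambda\ge0}\mathbb E_qd_\lambda\le\sum_t\mathbb Ed_{\lambda^*+u_t}(z_t)$. By (12) and Lemma A.3 with $G=\varepsilon I$, the regret is $O(\varepsilon T)=o(T)$.

### A.4 Proof of the Lower Bound (Theorem 4.1(b))

Part (a) gives one inequality. For the other, we bound the reward of every router using prices that form a martingale.

**Lemma A.5 (Martingale prices).** Let $Q$ be a query shift whose first $t_0\ge T/2$ queries are i.i.d. from $\rho$. Let $(u_t)$ be a martingale with values in $\mathcal B$, in a filtration to which the queries are adapted. Put $S=\sum_{t>t_0}\xi^*(z_t)$. Every router satisfies
$$\mathrm{Reg}(\pi,Q)\ge\sum_t\mathbb EX_{u_t}(z_t)-K-K\,\mathbb E|S|^2/T .$$

*Proof.* Add the router's independent randomness to the filtration at time $0$. Put $\lambda_t=\lambda^*+u_t$ and $c_t=c(z_t,a_t)$. Then $r(z_t,a_t)\le d_{\lambda_t}(z_t)+\lambda_t\cdot(c_t-C)$. By the martingale property and the budget constraint,
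$$\sum_t\mathbb E[\lambda_t\cdot(c_t-C)]=\mathbb E\Big[\lambda_T\cdot\sum_t(c_t-C)\Big]\le0 .$$
So the router earns at most $\sum_t\mathbb Ed_{\lambda_t}(z_t)$ in expectation.

For the benchmark, let $Z(u)=\sum_{t\le t_0}(X_u(z_t)-\mathbb E_\rho X_u)$. By (5), (6) and $X_u\le u\cdot\xi^*$,
$$\sum_td_{\lambda^*}(z_t)-\mathrm{OPT}\le\max_{u\in\mathcal B}\{Z(u)-\mu t_0|u|^2+u\cdot S\}\le\sup_u\Big\{Z(u)-\frac{\mu t_0}2|u|^2\Big\}+\frac{|S|^2}{2\mu t_0}.$$
Lemma A.2 completes the proof. ∎

**Step 1.** We construct the deployment law. Fix $s>s_1$, and put
$$\Gamma=H_s^{-1}\Sigma H_s^{-1},\qquad J(s)=\frac{\operatorname{tr}(\Sigma\Gamma)}{2s^2}=\frac12\sum_i\frac{s_i^2}{(s-s_i)^2}.$$
We also allow $s=\infty$, with $1/s=J(s)=sJ(s)=0$.

Fix $u^\circ\in\mathcal B$ and a law $q^\circ$ with $k^\circ=\mathrm{KL}(q^\circ\|\rho)\in(0,\infty)$. The ratio $s^\circ=\mathbb E_{q^\circ}X_{u^\circ}/k^\circ$ can be made arbitrarily close to $s_*$, and we take it positive. Given $0\le\Delta^\circ=o(T)$, set
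$$N=\big\lceil\max\{\sqrt{\Delta^\circ T},T/L\}\big\rceil,\qquad p=\frac{\Delta^\circ}{Nk^\circ},\qquad N_0=\lceil L^2\rceil,\qquad\eta=\sqrt p+L^{-1/4}.$$
Then $N=o(T)$, $p\to0$ and $\eta\to0$.

The first $t_0=T-N$ queries are i.i.d. from $\rho$, and $u_t=0$ for $t<t_0$. At time $t_0$, an independent coin selects one of two branches.

*Burst, with probability $p$.* The remaining queries are i.i.d. from $q^\circ$, and $u_t=u^\circ$ for $t\ge t_0$.

*Drift, with probability $1-p$.* Start from $u_{t_0}=-pu^\circ/(1-p)$. Call a time $t>t_0$ *active* if $n_t>N_0$ and $|u_{t-1}|\le\eta$. At an active time, set
$$z_t\sim\Big(1+\frac{u_{t-1}\cdot\xi^*}s\Big)\rho,\qquad u_t=u_{t-1}+\frac1{n_t}H_s^{-1}\Big(\xi^*(z_t)-\frac{\Sigma u_{t-1}}s\Big).$$
At any other time, draw $z_t$ from $\rho$ and keep $u_t=u_{t-1}$.

At an active time, $\xi^*(z_t)$ has conditional mean $\Sigma u_{t-1}/s$. Hence $(u_t)$ is a martingale. On the drift branch, $|u_t|\le\eta+K/N_0\to0$. So for large $T$ the construction is well defined and $u_t\in\mathcal B$.

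**Step 2.** We compute second moments. Here and in Step 3, expectations are conditional on the drift branch.

The increments are bounded by $K/n_t$ and vanish when $n_t\le N_0$. Also $|u_{t_0}|\le\eta/2$ for large $T$. By the maximal Azuma inequality, the probability that $|u_t|$ ever exceeds $\eta$ is at most
$$2m\exp(-\eta^2N_0/K)\le2m\exp(-L^{3/2}/K)=o(T^{-2}).$$

At active times, the conditional covariance of $\xi^*(z_t)$ is $\Sigma+o(1)$, uniformly. The increment with $n_t=n\in(N_0,N]$ thus has second moment $(\Gamma+o(1))/n^2$. It appears in $n-1$ of the terms below. Since increments are orthogonal and $\sum_{N_0<n\le N}1/n=(1+o(1))L$,
$$\sum_{t>t_0}\mathbb E[u_{t-1}u_{t-1}^\top]=(\Gamma+o(1))L+O(Np^2).\tag{15}$$
The same formula holds for the sum over active times alone. Indeed, the last $N_0$ times contribute $O(1+N_0p^2)$, and paths that exceed $\eta$ contribute $o(1)$.

By (4) and the chain rule, the drift branch has divergence
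$$(J(s)+o(1))L+O(Np^2).\tag{16}$$
Its divergence is exactly zero when $s=\infty$.

**Step 3.** We evaluate the sum of $X_{u_t}=u_t\cdot\xi^*-b_{u_t}$. The conditional mean of $u_t\cdot\xi^*(z_t)$ is zero at an inactive time. At an active time, it is
$$\frac{u_{t-1}^\top\Sigma u_{t-1}}s+\frac{\operatorname{tr}(H_s^{-1}\Sigma)+o(1)}{n_t}.$$

For fixed $\alpha\in(0,1)$, convexity gives
$$b_{u_t}\le(1-\alpha)\,b_{u_{t-1}/(1-\alpha)}+\alpha\,b_{(u_t-u_{t-1})/\alpha}.$$
The conditional density of $z_t$ relative to $\rho$ is uniformly $1+o(1)$. So the first term has conditional mean at most $(1+o(1))\,u_{t-1}^\top Hu_{t-1}/(2(1-\alpha))$.

The second term vanishes at inactive times. At active times, its argument lies in the deterministic cube $[-K/n_t,K/n_t]^m$. By convexity and nonnegativity, the term is at most the sum of $b$ over the vertices of this cube. That sum has mean $O(n_t^{-2})$.

Summing with (15), and then letting $\alpha\to0$, we obtain
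$$\sum_{t>t_0}\mathbb EX_{u_t}(z_t)\ge\Big(\frac{\operatorname{tr}(\Sigma\Gamma)}s+2\Lambda(s)-\frac{\operatorname{tr}(H\Gamma)}2-o(1)\Big)L-O(Np^2).$$
Since $\operatorname{tr}(H\Gamma)=2\Lambda(s)+\operatorname{tr}(\Sigma\Gamma)/s$, the right side equals
$$\big(\Lambda(s)+sJ(s)-o(1)\big)L-O(Np^2).\tag{17}$$

**Step 4.** We combine the branches. On the drift branch, $\mathbb E|u_{t-1}|^2\le K(p^2+1/n_t)$. Splitting $S$ into its martingale part and its conditional means gives $\mathbb E|S|^2\le K(N+N^2p^2)$. On the burst branch, $|S|^2\le mN^2$. Overall,
$$\mathbb E|S|^2/T\le K(1+pN^2/T)=O(1)+o(1)\Delta^\circ .$$

The burst contributes $pN\,\mathbb E_{q^\circ}X_{u^\circ}=s^\circ\Delta^\circ$ to the sum in Lemma A.5. Time $t_0$ contributes $O(1)$, and $Np^2=o(1)\Delta^\circ$. Convexity of KL divergence, together with (16), (17) and Lemma A.5, now gives, for every router,
$$\Delta(Q)\le(J(s)+o(1))L+(1+o(1))\Delta^\circ,$$
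$$\mathrm{Reg}(\pi,Q)\ge\big(\Lambda(s)+sJ(s)-o(1)\big)L+(s^\circ-o(1))\Delta^\circ .$$
When $s=\infty$, we have the sharper bound $\Delta(Q)\le\Delta^\circ$.

**Step 5.** Finally, we match the radius. By passing to subsequences, we may assume that $\Delta_T/L\to x\in[0,\infty]$.

If $x=0$, take $s=\infty$ and $\Delta^\circ=0$. The regret is at least $(\Lambda(\infty)-o(1))L$, and $F_T(\Delta_T)=(\Lambda(\infty)+o(1))L$.

If $x=\infty$, take $s=\infty$ and $\Delta^\circ=\Delta_T$. The regret is at least $(s^\circ-o(1))\Delta_T$, and $F_T(\Delta_T)=(s_*+o(1))\Delta_T$. Let $s^\circ\to s_*$.

If $0<x<\infty$, note that $J$ decreases continuously from $\infty$ to $0$ on $(s_1,\infty)$. Take
$$s=\max\{J^{-1}(x),s_*\},\qquad\Delta^\circ=(x-J(s))L .$$
Then $\Delta(Q)\le(1+o(1))\Delta_T$. Mixing $Q$ with $\rho^{\otimes T}$, with vanishing weight on the latter, enforces $\Delta(Q)\le\Delta_T$. This retains a fraction $1-o(1)$ of the lower bound, because regret is nonnegative and linear over query shifts.

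We have $\Delta^\circ>0$ only when $s=s_*$. Letting $s^\circ\to s_*$ therefore gives the lower bound
$$(\Lambda(s)+sx-o(1))L\ge(1-o(1))F_T(\Delta_T).\qquad∎$$

**Remark A.6.** Let $\delta\le1$ and $\theta=\sqrt{\delta/m}$, and choose a unit vector $e$ with $e^\top\Sigma e>0$. The laws $q_\pm=(1\pm\theta\,e\cdot\xi^*)\rho$ satisfy $\mathrm{KL}(q_\pm\|\rho)\le\chi^2(q_\pm\|\rho)\le\delta$. Switch from $\rho$ to $q_\pm$, with a fair sign, for the last $N$ queries, and use $u_t=\pm\beta\theta e$ there. For a small constant $\beta$,
$$\mathbb EX_{u_t}(z_t)\ge\beta\theta^2e^\top\Sigma e-K\beta^2\theta^2\ge\delta/K .$$
Also $\mathbb E|S|^2\le K(N+N^2\delta)$. With $N$ a small constant fraction of $T$, Lemma A.5 gives regret at least $\delta T/K-K$ under one of these two product laws.

### A.5 Proof of the Joint-Shift Theorem (Theorem 4.3)

Assumption 2 has two consequences. First, $\rho(|M|\le x)\le Kx$ for all $x>0$. Second, let $\chi(x,c,v)$ be bounded, zero for large $|x|$, and continuous almost everywhere for the product of Lebesgue measure and $\nu$. The substitution $M=wx$ and dominated convergence give
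$$\mathbb E_\rho\,\chi(M/w,c,v)=w\varphi(0)\int\mathbb E_\nu\chi(x,c,v)\,dx+o(w)\qquad(w\to0).\tag{18}$$

Steps 1–3 prove the upper bounds. Take $w=(6\delta/A)^{1/3}$, so that $L+\delta T=o(Tw^2)$. Write $\omega=wv(z)\le w$ and $P(x)=\mathrm{clip}_{[0,1]}(1/2+x/\omega)$. All estimates are uniform over $\Delta(Q)\le\delta T$.

**Step 1.** We show that the price stays close to $\lambda^*$. Let $\gamma(u)=\mathbb E_\rho[c\,P(M-uc)]-C$. We claim that some $\mu_1>0$ satisfies
$$u\gamma(u)\le-\mu_1u^2+o(w^2)\quad\text{uniformly on }\mathcal B.\tag{19}$$

The primitive $\bar P(x)=\int_{-\infty}^xP$ is convex, and $x_+\le\bar P(x)\le x_++w\mathbf 1\{|x|\le w\}$. Convexity gives $uc\,P(M-uc)\le\bar P(M)-\bar P(M-uc)$. Taking expectations and using (6),
$$u\gamma(u)\le D(\lambda^*)-D(\lambda^*+u)+Kw^2\le-\mu u^2+Kw^2 .$$
This proves (19) for $|u|\ge K_1w$, where $K_1$ is a large constant.

Since $C=\mathbb E_\rho[c\mathbf 1\{M>0\}]$, formula (18) gives $\gamma(xw)/w\to-x\varphi(0)\mathbb E_\nu c^2$ for each $x$. The function $\gamma$ is monotone, so the convergence is uniform on $|x|\le K_1$. This proves (19) in the remaining range.

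By (19) and (3),
$$\mathbb E[u_t\xi_t\mid\text{past}]\le-\mu_1u_t^2+K|u_t|\sqrt{k_t}+o(w^2)\le-\tfrac12\mu_1u_t^2+Kk_t+o(w^2).$$
For large $T$, Lemma A.3 with $G=\mu_1/4$ gives $W\le\frac14\mu_1\sum_tu_t^2+KL$. Combining the two bounds,
$$\mathbb E\max_{u\in\mathcal B}uy_T+\frac{\mu_1}4\sum_t\mathbb Eu_t^2\le K(L+\delta T)+o(Tw^2)=o(Tw^2).\tag{20}$$
Both terms on the left are nonnegative.

**Step 2.** We charge routing errors to the divergence of the labels. Put $M_t=M(z_t)$ and $M_t'=r_t^Q(1)-r_t^Q(0)-\lambda^*c(z_t)$. Weak duality at $\lambda^*$ and (11) give
$$\mathrm{Reg}\le\sum_t\mathbb E[(M'_t)_+-p_tM'_t]+\mathbb E\max_{u\in\mathcal B}uy_T+1 .\tag{21}$$

Let $j_t$ be the divergence of $Q(l_t\in\cdot\mid z_{1:T})$ from $\rho(\cdot\mid z_t)$. The chain rule and the superadditivity of divergence from a product law give $\sum_t\mathbb Ej_t\le\delta T$.

Let $Y=r(z,1,l)-r(z,0,l)-g(z)$. Then $|Y|\le2$, and Bernstein's bound gives
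$$\log\mathbb E_\rho[e^{\theta Y}\mid z]\le\frac{\theta^2v(z)}{2(1-2|\theta|/3)}\qquad(|\theta|\le1).$$
Applying (2) with $s=1+1/w$ yields, for every $a\in[-1,1]$,
$$a(M_t'-M_t)\le(1+1/w)j_t+a^2\omega/2 .$$
Use this with $a=1-p_t$ and with $a=-p_t$. Since $x_+-px=\max\{(1-p)x,-px\}$, we obtain
$$(M_t')_+-p_tM_t'\le(1+1/w)j_t+e(M_t,p_t),\tag{22}$$
where
$$e(x,p)=\max\big\{(1-p)x+(1-p)^2\omega/2,\ -px+p^2\omega/2\big\}.$$

**Step 3.** We evaluate the last term of (22). Substitution gives
$$\zeta(x):=e(x,P(x))=\frac{(\omega^2/4-x^2)_+}{2\omega},$$
with $\zeta=0$ when $\omega=0$. By (18), $\mathbb E_\rho\zeta(M)=(A/12+o(1))w^2$.

Both $e(\cdot,p)$ and $\zeta$ are $1$-Lipschitz, and $e(M_t,p_t)=0$ when $|M_t|>w+|u_t|$. Hence
$$e(M_t,p_t)\le\zeta(M_t)+2|u_t|\,\mathbf 1\{|M_t|\le w+|u_t|\}.$$
By (3), the conditional mean of the right side is at most
$$\mathbb E_\rho\zeta(M)+K(w+|u_t|)(|u_t|+\sqrt{k_t}).$$
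By Cauchy–Schwarz, (20) and $\sum_t\mathbb Ek_t\le\delta T$, the expectations of the second term sum to $o(Tw^2)$. Now (20)–(22) give
$$\frac{\mathrm{Reg}}T\le\frac\delta w+\frac{Aw^2}{12}+o(w^2)=(1+o(1))\Big(\frac{9A\delta^2}{16}\Big)^{1/3}.$$

For unmodified PACER, repeat the argument with $P$ replaced by its threshold rule and with $w=(2\delta/A)^{1/3}$ used only in the analysis. Now $\bar P(x)=x_+$, so $u\gamma(u)\le-\mu u^2$ holds directly. The function $\zeta$ becomes $(\omega/2-|x|)_+$, which is $1$-Lipschitz and has mean $(A/4+o(1))w^2$. The resulting bound is
$$\frac\delta w+\frac{Aw^2}4+o(w^2)=(1+o(1))\Big(\frac{27A\delta^2}{16}\Big)^{1/3}.$$

**Step 4.** We construct the laws for the lower bound. Fix $\alpha\in(0,1)$, take $w=(1-\alpha)(6\delta/A)^{1/3}$, and let $E=\{|M|<wv/2\}$.

For $\sigma=\pm1$, define $\rho_\sigma$ by keeping the law of $z$ and, on $E$, multiplying the conditional law of $l$ by
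$$1+\theta Y,\qquad\theta=\frac{\sigma wv/2-M}{v}.$$
Here $|\theta|\le w$. The new margin $M'$ equals $\sigma wv/2$ on $E$ and $M$ elsewhere. By (4) and (18),
$$\mathrm{KL}(\rho_\sigma\|\rho)=(1+o(1))\,\mathbb E_\rho\Big[\frac{(\sigma wv/2-M)^2}{2v};E\Big]=(1+o(1))\frac{Aw^3}6 .$$
For large $T$, every product law $\bigotimes_t\rho_{\sigma_t}$ therefore has size at most $\delta T$. We average the regret over independent fair signs $\sigma_t$.

**Step 5.** We bound the benchmark from below. Let $d'_\lambda(z,\sigma)$ be the dual loss for the shifted rewards, and let $D'$ be its mean over $z$ and $\sigma$.

The mean rewards change by $O(w)$ on a set of probability $O(w)$, so $|D'-D|\le Kw^2$. By (18), $D'$ has the following subgradient at $\lambda^*$:
$$C-\mathbb E[c\mathbf 1\{M'>0\}]=\mathbb E_\rho\big[c(\mathbf 1\{M>0\}-\tfrac12);E\big]=o(w).$$
On $\mathcal B$, the difference $D'(\lambda^*+u)-D'(\lambda^*)$ is thus at least $\mu u^2-Kw^2$ and also at least $-o(w)|u|$. Combining these bounds with weights $\beta$ and $1-\beta$ gives
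$$D'(\lambda^*+u)-D'(\lambda^*)\ge\tfrac12\beta\mu u^2-(K\beta+o(1))w^2$$
for each $\beta\in(0,1)$, with $K$ independent of $\beta$.

The pairs $(z_t,\sigma_t)$ are i.i.d., and (5) holds with $d'$ in place of $d$. Lemma A.2 gives
$$\mathbb E\,\mathrm{OPT}\ge TD'(\lambda^*)-K/\beta-(K\beta+o(1))Tw^2 .$$
Since $Tw^2\to\infty$ and $\beta$ is arbitrary, $\mathbb E\,\mathrm{OPT}\ge TD'(\lambda^*)-o(Tw^2)$.

**Step 6.** Finally, we bound the router. By the budget constraint, its expected reward is at most
$$TD'(\lambda^*)-\sum_t\mathbb E[(M_t')_+-a_tM_t'].$$
Each integrand is nonnegative. The sign $\sigma_t$ is independent of $(z_t,a_t)$, so on $E$ the integrand has conditional mean $wv/4$. By (18), the average regret is at least
$$T\,\mathbb E_\rho[wv/4;E]-o(Tw^2)=(1-o(1))(1-\alpha)^2\,T\Big(\frac{9A\delta^2}{16}\Big)^{1/3}.$$
Letting $\alpha\to0$ completes the proof. ∎

### A.6 Proof of the Fixed-Router Bound (Proposition 4.4)

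The loss splits into two nonnegative terms:
$$D(\lambda^*)-\mathbb E_\rho r_\pi=\mathbb E_\rho\big[d_{\lambda^*}-r_\pi-\lambda^*\cdot(C-c_\pi)\big]+\lambda^*\cdot(C-\mathbb E_\rho c_\pi).\tag{23}$$
It suffices to consider sequences with $\delta\to0$ along which the loss tends to zero.

At each query, every mode that is not a maximizer at $\lambda^*$ falls short by a positive amount. The first term of (23) tends to zero, so the probability of using such a mode tends to zero. By Lemma A.1, $c_\pi-C\to\xi^*$ in $L^2(\rho)$. In particular, $\operatorname{Var}_\rho(c_{\pi,i})\to\Sigma_{ii}$.

Fix $\alpha\in(0,1)$ and a coordinate $i$ with $\Sigma_{ii}>0$. Put
$$q=\big(1+\theta(c_{\pi,i}-\mathbb E_\rho c_{\pi,i})\big)\rho,\qquad\theta=(1-\alpha)\sqrt{2\delta/\Sigma_{ii}} .$$
By (4), $\mathrm{KL}(q\|\rho)\le\delta$ for small $\delta$. Feasibility under $q$ gives
$$C_i-\mathbb E_\rho c_{\pi,i}\ge\theta\operatorname{Var}_\rho(c_{\pi,i})=(1-\alpha+o(1))\sqrt{2\delta\,\Sigma_{ii}} .$$
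Substitute this into (23) and let $\alpha\to0$. ∎
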